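# A short proof of the Cubiotti–Yao theorem on Nash equilibria of generalized games in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Cubiotti and Yao proved that a generalized game in normed spaces has a Nash equilibrium without assuming that the constraints are upper semicontinuous. Their hypotheses are: closed convex strategy sets; continuous utilities, concave in each player's own strategy; Hausdorff lower semicontinuous constraints whose values are closed, convex and have interior points relative to the affine hull of the strategy set; a closed feasible set; and a coercivity condition involving finite-dimensional compact sets. We give a short proof of their theorem that rests only on Brouwer's theorem and the separation theorem. The proof also shows that the compact sets need not be finite-dimensional, which answers one of their questions.

**Keywords** Generalized game · Nash equilibrium · Hausdorff lower semicontinuity · Fan–Browder theorem

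## 1 Introduction

Consider a finite set $I=\{1,\dots,N\}$ of players. Player $i$ chooses a strategy in a nonempty subset $X_i$ of a real normed space $E_i$. We write

$$X:=\prod_{i\in I}X_i,\qquad X_{-i}:=\prod_{j\ne i}X_j .$$

For $x\in X$, the symbol $x_{-i}$ stands for the strategies of the players other than $i$, and $(x_{-i},y_i)$ is the point reached from $x$ when player $i$ switches to $y_i$. A *generalized game* $\{(X_i,p_i,F_i)\}_{i\in I}$ gives each player a utility $p_i:X\to\mathbb R$ and a constraint multifunction $F_i:X_{-i}\to2^{X_i}$. Put

$$F(x):=\prod_{i\in I}F_i(x_{-i}),\qquad \Delta:=\{x\in X: x\in F(x)\}.$$

The set $\Delta$ is the *feasible set*. A *generalized Nash equilibrium* is a point $x\in\Delta$ such that $p_i(x_{-i},y_i)\le p_i(x)$ whenever $i\in I$ and $y_i\in F_i(x_{-i})$.

Existence theorems in the tradition of Debreu [12] ask for constraints that are both lower and upper semicontinuous. Cubiotti [7] showed that, in finite dimensions, closedness of $\Delta$ can take the place of upper semicontinuity. Related results were obtained by Cubiotti and Nordo [9] in $H$-spaces, by Cotrina, Hantoute and Svensson [6] on unbounded subsets of $\mathbb R^n$, and by Castellani and Giuli [3–5] in infinite dimensions, through Michael's selection theory.

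This note concerns the theorem of Cubiotti and Yao [10, Theorem 1.1], which allows noncompact strategy sets in arbitrary normed spaces. Their proof, the only one we know, follows a method of Cubiotti and Yen [11]. It truncates the game to finite-dimensional subspaces, proves that the truncated constraints are lower semicontinuous, solves each truncated game by the theorem of [7], and passes to a cluster point of the resulting net. We replace this scheme by one fixed point argument on one compact convex set, and obtain the following statement.

**Theorem 1.1** *Let $\{(X_i,p_i,F_i)\}_{i\in I}$ be a generalized game, let $K_i\subseteq X_i$ $(i\in I)$ be nonempty compact convex sets, and put $K:=\prod_{i\in I}K_i$. Suppose that, for every $i\in I$:*

(i) *$X_i$ is closed and convex;*

(ii) *$p_i$ is continuous;*

(iii) *$p_i(x_{-i},\cdot)$ is concave on $X_i$ for every $x_{-i}\in X_{-i}$;*

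(iv) *$F_i$ is Hausdorff lower semicontinuous and its values are closed and convex;*

(v) *every value of $F_i$ has nonempty interior in the affine hull of $X_i$;*

(vi) *every value of $F_i$ meets $K_i$.*

*Suppose also that:*

(vii) *$\Delta$ is compactly closed;*

(viii) *for every $x\in\Delta\setminus K$ there are $i\in I$ and $y_i\in F_i(x_{-i})\cap K_i$ with $p_i(x_{-i},y_i)>p_i(x)$.*

*Then the game has a generalized Nash equilibrium.*

The theorem of [10] has the same assumptions (i)–(v) and (vii), but involves two nonempty compact sets $K_i^{(1)}\subseteq K_i^{(2)}\subseteq X_i$, the first finite-dimensional and the second convex. It requires the values of $F_i$ to meet $K_i^{(1)}$. At each feasible point outside $\prod_iK_i^{(2)}$, it requires some player $i$ to have an admissible strict improvement in $K_i^{(1)}$. It is therefore contained in Theorem 1.1: take $K_i:=K_i^{(2)}$. In particular, finite-dimensionality can be dropped, as asked in [10, Sect. 4(c)].

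Section 2 contains two known facts, with their proofs. Theorem 1.1 is proved in Sect. 3, and Sect. 4 discusses the origin of the ideas and the scope of the result.

## 2 Preliminaries

Let $E$ be a real normed space, $B_r$ its open ball of radius $r$ about the origin, and $S$ a topological space. A multifunction $\Phi:S\to2^E$ is *Hausdorff lower semicontinuous* if, given $x_0\in S$ and $r>0$, the inclusion $\Phi(x_0)\subseteq\Phi(x)+B_r$ holds for all $x$ near $x_0$. The *fibres* of $\Phi$ are the sets $\Phi^-(y):=\{x\in S:y\in\Phi(x)\}$.

A subset of $E$ is *compactly closed* if it meets every compact set in a closed set. Such a set is closed, because a convergent sequence together with its limit is compact.

If $D\subseteq E$ is convex, then

$$v\in D,\quad a\in\operatorname{int}D,\quad 0<t\le1\quad\Longrightarrow\quad(1-t)v+ta\in\operatorname{int}D,\tag{1}$$

since $(1-t)v+t\operatorname{int}D$ is an open subset of $D$.

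The first proposition is a form of [8, Proposition 2.5], which is also used in [10]. We prove it by Rådström's cancellation law [16], in its usual derivation from the separation theorem.

**Proposition 2.1** *If $\Phi:S\to2^E$ is Hausdorff lower semicontinuous with closed convex values, then $x\mapsto\operatorname{int}\Phi(x)$ has open fibres.*

*Proof* Suppose $y+B_{2r}\subseteq\Phi(x_0)$, and let $x$ be so near $x_0$ that $\Phi(x_0)\subseteq\Phi(x)+B_r$. If $z\in y+B_r$, then $z+B_r\subseteq\Phi(x)+B_r$. Hence every continuous linear functional $\ell$ satisfies

$$\ell(z)+r\|\ell\|\le\sup\ell(\Phi(x))+r\|\ell\|.$$

So $z$ cannot be strictly separated from the nonempty closed convex set $\Phi(x)$, and must belong to it. Thus $y+B_r\subseteq\Phi(x)$. □

The second proposition is the Fan–Browder theorem [2,13], with Browder's proof.

**Proposition 2.2** *Let $C\subseteq E$ be nonempty, compact and convex. If $\Phi:C\to2^C$ has nonempty convex values and fibres open in $C$, then $x\in\Phi(x)$ for some $x\in C$.*

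*Proof* Cover $C$ by finitely many fibres $\Phi^-(y^1),\dots,\Phi^-(y^m)$, with $y^k\in C$, and take a subordinate partition of unity $\beta_1,\dots,\beta_m$. The continuous map $f(x):=\sum_k\beta_k(x)y^k$ satisfies $f(x)\in\Phi(x)$ and sends the polytope $\operatorname{co}\{y^1,\dots,y^m\}$ into itself. By Brouwer's theorem it has a fixed point. □

## 3 The proof of Theorem 1.1

Translate each $X_i$ so that it contains the origin, and replace $E_i$ by the linear span of $X_i$. This preserves the assumptions and makes the interior in (v) an ordinary interior. Give $E:=\prod_iE_i$ the maximum norm. Then $F$ is Hausdorff lower semicontinuous, and its values are closed convex sets that have nonempty interior and meet $K$.

Assume that there is no equilibrium. We shall contradict Proposition 2.2.

**Step 1: a multifunction without fixed points.** The Nikaido–Isoda function [15]

$$\varphi(x,y):=\sum_{i\in I}\big[p_i(x_{-i},y_i)-p_i(x)\big]\qquad(x,y\in X)$$

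is continuous, is concave in $y$, and vanishes for $y=x$. Define $T:X\to2^X$ by

$$T(x):=\{y\in\operatorname{int}F(x):\ x\notin\Delta\ \text{ or }\ \varphi(x,y)>0\}.$$

The values of $T$ are convex. Its fibres are open in $X$, by Proposition 2.1, the closedness of $\Delta$ and the continuity of $\varphi$. It has no fixed point, since $x\in T(x)$ would give first $x\in\Delta$ and then $\varphi(x,x)>0$.

For $x\in\Delta$, call $y=(x_{-i},y_i)$ an *improvement of $x$* if $y_i\in F_i(x_{-i})$ and $p_i(x_{-i},y_i)>p_i(x)$. Such a point satisfies $y\in F(x)$ and $\varphi(x,y)>0$. By (1) and continuity, for every improvement $y$ of $x$ and every $w\in\operatorname{int}F(x)$,

$$(1-s)y+sw\in T(x)\quad\text{for all small }s>0.\tag{2}$$

As there is no equilibrium, every $x\in\Delta$ has an improvement. Hence all values of $T$ are nonempty.

**Step 2: a compact convex set.** Since $K$ is compact, there is a finite set $A\subseteq X$ such that

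$$K\subseteq U:=\bigcup_{a\in A}T^-(a).$$

Let $L_i:=\operatorname{co}(K_i\cup\{a_i:a\in A\})$ and $L:=\prod_iL_i\subseteq X$. Each $L_i$ is compact, being the convex hull of a compact convex set and a polytope. For $0<t<1$, put

$$C:=(1-t)K+tL=\prod_{i\in I}\big[(1-t)K_i+tL_i\big].$$

This is a compact convex set with $K\subseteq C\subseteq X$, and each of its points is within $t\operatorname{diam}L$ of $K$. Since $U$ is open in $X$ and contains the compact set $K$, we can fix $t$ so small that $C\subseteq U$.

**Step 3: $T(x)$ meets $C$ for every $x\in C$.** Let $x\in C$. As $x\in U$, there is $a\in A\cap T(x)$. Pick $v\in F(x)\cap K$, taking $v=x$ if $x\in\Delta\cap K$. By (1),

$$w:=(1-t)v+ta\in C\cap\operatorname{int}F(x).$$

(a) If $x\notin\Delta$, then $w\in T(x)$ by definition.

(b) If $x\in\Delta\cap K$, then $v=x$ and concavity gives $\varphi(x,w)\ge t\,\varphi(x,a)>0$. Again $w\in T(x)$.

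(c) If $x\in\Delta\setminus K$, then (viii) gives an improvement $y=(x_{-i},y_i)$ with $y_i\in K_i$. Since $C$ is a product containing both $x$ and $K$, we have $y\in C$. The segment from $y$ to $w$ therefore lies in $C$, and it meets $T(x)$ by (2).

Thus Proposition 2.2 applies to $x\mapsto T(x)\cap C$ on $C$. It yields a fixed point of $T$, contrary to Step 1. □

## 4 Final remarks

**(a)** Several ingredients of the proof come from earlier work. Defining a multifunction by one rule at feasible points and another elsewhere is a standard device for abstract economies [1,17]. It is used with a closed feasible set in, for example, the proof of [6, Theorem 3.1]. Adjoining finitely many points to a compact convex set is familiar from noncompact KKM theory [14]. From [10] we take the idea of choosing finitely many interior points that serve a whole neighbourhood of $K$, and of moving a short way along segments.

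The simplification has two sources. First, the points of $A$ are chosen from the values of $T$, so they record profitable deviations as well as interior points of the constraints. One finite set then suffices, and no limit has to be taken. Second, the set $(1-t)K+tL$ is compact whatever the dimension of $K$, and it contains the point $w$ of Step 3 by construction. No finite-dimensional sections of the game are needed.

**(b)** One cannot simply restrict the game to $K$. The interior of $F(x)$ may miss $K$, and intersecting with $K$ may destroy lower semicontinuity. For instance, the plane triangle with vertices $(0,0)$, $(1,s)$, $(0,1)$ depends continuously on $s\in[0,1]$. Its intersection with $[0,1]\times\{0\}$ is the whole segment for $s=0$ and a single point for $s>0$. This is the reason for the enlargement in Step 2.

**(c)** The assumptions of Theorem 1.1 are strictly weaker than those of [10]. Let $Q\subseteq\ell^2$ be an infinite-dimensional compact convex set and $P$ the metric projection onto $Q$. Take $N=2$, $X_i=\ell^2$, $F_i\equiv\ell^2$ and

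$$p_i(x):=-\|x_i-Px_{-i}\|.$$

Theorem 1.1 applies with $K_i=Q$, since a player with $x_i\notin Q$ gains by switching to $Px_{-i}$.

On the other hand, given finite-dimensional compact sets $K_1^{(1)}$ and $K_2^{(1)}$, choose $q\in Q$ at a distance $d>0$ from their union. If $x$ is within $d/4$ of $(q,q)$, then $p_i(x)\ge-d/2$, while $p_i(x_{-i},y_i)\le-3d/4$ for all $y_i\in K_i^{(1)}$. No compact set contains all such $x$, so the coercivity condition of [10] fails.

**(d)** Cubiotti and Yao also ask whether ordinary lower semicontinuity would suffice in (iv). We do not settle that question. In our proof, Hausdorff lower semicontinuity is used only through Proposition 2.1.

## References

1. Borglin, A., Keiding, H.: Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems. J. Math. Econom. **3**, 313–316 (1976)
2. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
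3. Castellani, M., Giuli, M.: An existence result for quasiequilibrium problems in separable Banach spaces. J. Math. Anal. Appl. **425**, 85–95 (2015)
4. Castellani, M., Giuli, M.: Existence of quasiequilibria in metric vector spaces. J. Math. Anal. Appl. **484**, 123751 (2020)
5. Castellani, M., Giuli, M.: A modified Michael's selection theorem with application to generalized Nash equilibrium problem. J. Optim. Theory Appl. **196**, 199–211 (2023)
6. Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116 (2019)
7. Cubiotti, P.: Existence of Nash equilibria for generalized games without upper semicontinuity. Internat. J. Game Theory **26**, 267–273 (1997)
8. Cubiotti, P.: On the discontinuous infinite-dimensional generalized quasivariational inequality problem. J. Optim. Theory Appl. **115**, 97–111 (2002)
9. Cubiotti, P., Nordo, G.: On generalized games in $H$-spaces. Comment. Math. Univ. Carolin. **40**, 175–180 (1999)
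10. Cubiotti, P., Yao, J.-C.: Nash equilibria of generalized games in normed spaces without upper semicontinuity. J. Glob. Optim. **46**, 509–519 (2010)
11. Cubiotti, P., Yen, N.D.: A result related to Ricceri's conjecture on generalized quasi-variational inequalities. Arch. Math. **69**, 507–514 (1997)
12. Debreu, G.: A social equilibrium existence theorem. Proc. Nat. Acad. Sci. USA **38**, 886–893 (1952)
13. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
14. Lassonde, M.: On the use of KKM multifunctions in fixed point theory and related topics. J. Math. Anal. Appl. **97**, 151–201 (1983)
15. Nikaido, H., Isoda, K.: Note on non-cooperative convex games. Pacific J. Math. **5**, 807–815 (1955)
16. Rådström, H.: An embedding theorem for spaces of convex sets. Proc. Amer. Math. Soc. **3**, 165–169 (1952)
17. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econom. **12**, 233–245 (1983)
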